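\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{tw}{Theorem}
\newtheorem{lem}[tw]{Lemma}
\newtheorem{sps}[tw]{Observation}
\theoremstyle{definition}
\newtheorem{df}[tw]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\bar\lambda}

\begin{document}

\title{Look-ups, loss and rewriting in statistical algorithms\\
for encoding on a discrete lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistical algorithm encodes data in a constrained lattice by writing each
node once, with a probability found by looking up earlier nodes. We ask how many
look-ups a given loss of capacity requires, and whether it helps to rewrite
nodes. For finite-range models with a neutral symbol and uniformly summable
boundary influence, rewriting gives exactly zero loss with a bounded expected
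number of look-ups per node. For the Hard Square model we find the whole
trade-off. With loss $\eps$ per node and $\delta$ look-ups per node spent on
rewriting, the best algorithm on a large square makes
$\Theta(\lg\lg\frac1{\eps+\delta})$ look-ups per node. For the hard-core model
at small activity in dimension $d\ge3$ the answer is
$\Theta(\lg^{d-2}\frac1{\eps+\delta})$. The lower bounds cover all orders fixed
in advance and adaptive look-ups, for algorithms whose probabilities depend only
on the step and on the nodes read in it. We count look-ups, not the arithmetic
needed to prepare the tables.
\end{abstract}

\section{Introduction}

Put $0$ or $1$ in each node of an $N\times N$ square so that no two $1$s are
adjacent. This is the Hard Square model (HS), which holds about $0.5879$ bits
per node. Duda \cite{duda} encodes data in it by a \emph{statistical
algorithm}. The nodes are visited in some order, a few written nodes are looked
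up, and a table gives the probability of writing $1$. The message supplies the
random choices through an asymmetric numeral system (ANS). Larger tables lose
less capacity, but Duda expects every practical algorithm of this kind to lose
some. He also describes a generator that revisits nodes, and considers it
unsuitable for coding.

Our question is: \emph{how many look-ups does a given loss require when the
order is free, and does it help to change nodes that are already written?}

Overwriting a node need not destroy information. ANS is a stack, so the old
contents can be returned to the message. We will see that this removes the loss
completely, and that loss and rewriting can be exchanged for each other.

\textbf{Example.} For HS, the least mean number of look-ups per node is as
follows, for small $\eps,\delta\ge2^{-N}$.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
loss per node & rewriting & look-ups per node\\\hline
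$0$ & none & $\Theta(\lg N)$\\
$\eps$ & none & $\Theta(\lg\lg(1/\eps))$\\
$0$ & at most $\delta$ look-ups per node & $\Theta(\lg\lg(1/\delta))$\\
$0$ & unrestricted & $\Theta(1)$\\\hline
\end{tabular}
\end{center}
For comparison, correlation decay gives loss $\eps$ with $O(\lg(1/\eps))$
look-ups in the usual line-by-line order. A step is charged for every node on
which its table entry depends, even if the previous step read that node too. The
order does not depend on the message. Tables are free, and we make no claim
about running time.

Write-once encoders are also known as bit-stuffing encoders. Their rates are
bounded in \cite{rsw,tr} for given windows and in \cite{sr} for tilings, and
\cite{pav} proves exponential convergence of strip approximations for HS. Orders
for sequential sampling are compared numerically in \cite{bvl}. The order we use
is nested dissection \cite{geo}, applied to sampling in \cite{bks}. Its
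optimality up to constants for exact elimination \cite{hmr,lrt,cm} is the
combinatorial core of the first row of the table. We know of no earlier lower
bound for approximate encoders in arbitrary order.

Returning choices to the message is bits-back coding \cite{fh}. It was combined
with ANS in \cite{tbb}, and with annealing in \cite{ruan}, where the loss
vanishes as the chain gets longer. Local perfect samplers \cite{rr,fgy,aj}
produce the exact distribution, but do not aim to store all the bits they
consume. Our encoder does both.\\

In the \textbf{second section} we define rewriting algorithms and show how to
run them with ANS.

In the \textbf{third section} we construct a lossless local step between two
distributions. It gives full capacity at bounded cost for models with a neutral
symbol and summable boundary influence (Theorem \ref{exact}).

In the \textbf{fourth section} we state the trade-off for hard-core models under
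a percolation condition, which HS satisfies (Theorem \ref{main}). We also
estimate the influence of one node on another.

In the \textbf{fifth section} we give an algorithm that attains the trade-off.

In the \textbf{sixth section} we prove that no algorithm does better.

\section{Rewriting algorithms}

\subsection{Basic definitions}

Let $d\ge2$, $\Lambda=\{1,\dots,N\}^d$, $n=N^d$ and $\lg=\log_2$. Distances are
in the maximum norm, and $B(x,k)=\{y\in\Lambda:|x-y|\le k\}$. Neighbors and
paths refer to the usual lattice graph of degree $2d$.

A \emph{model} is a finite alphabet $\mathcal A$ with a family of forbidden
patterns of bounded diameter. We always assume a \emph{neutral symbol} $0$,
which occurs in no forbidden pattern. Let $V(P)$ be the set of allowed
valuations of $\Lambda$ that are $0$ outside $P$. We write $f\subset\sigma$ if
$\sigma$ extends the pattern $f$. The target distribution $\mu$ on $V(\Lambda)$
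is uniform unless stated otherwise.

\begin{df}
A \emph{rewriting algorithm} consists of sets
$\emptyset=P_0\subset\dots\subset P_T=\Lambda$, each adding at most one node,
and a finite list of \emph{moves} for each step $t$. A move is
$\omega=(f,g,p,p')$, where $p,p'\in(0,1]$ and $f,g$ are patterns on the same
nonempty shape, of size $|\omega|$. It applies to $\sigma\in V(P_{t-1})$ if
$f\subset\sigma$, and it replaces $f$ by $g$. Each move must apply to some such
$\sigma$, and its result must always lie in $V(P_t)$. We require
\begin{equation}\label{kraft}
\sum_{\omega:\,f\subset\sigma}p=1\quad(\sigma\in V(P_{t-1})),\qquad
\sum_{\omega:\,g\subset\sigma'}p'\le1\quad(\sigma'\in V(P_t)).
\end{equation}
A \emph{run} starts from $\sigma^0=0$. At step $t$ it chooses an applicable move
$\omega_t$ with probability $p$ and obtains $\sigma^t$.
\end{df}

The run stores $I=\sum_t\lg(p'_t/p_t)$ bits, as explained below. A move is a
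\emph{correction} if it changes a node of $P_{t-1}$, and is \emph{plain}
otherwise. The \emph{loss}, the \emph{cost} and the \emph{correction cost} are,
respectively,
\[
\frac1n\E\Big[\lg\frac1{\mu(\sigma^T)}-I\Big],\qquad
\frac1n\sum_t\E|\omega_t|,\qquad
\frac1n\sum_t\E\big[|\omega_t|;\ \omega_t\text{ is a correction}\big].
\]
For uniform $\mu$ the loss is the unused capacity per node. It is nonnegative by
Jensen's inequality, because \eqref{kraft} shows that
$\mu(\sigma^T)\prod_tp'_t$ sums to at most $1$ over all runs. Note that a
correction is charged for all the nodes it reads.

A statistical algorithm of \cite{duda} has only plain moves and $p'=1$. The
shape is the new node together with the nodes looked up, which may be chosen
adaptively. If $\nu$ is its output distribution, its loss is
$D(\nu\|\mu)/(n\ln2)$, where $D$ is relative entropy in nats.

\subsection{Coding/decoding}

Suppose that all probabilities are multiples of $1/b$. For each $\sigma$, give
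the moves with $f\subset\sigma$ consecutive intervals of lengths $pb$ in
$\{0,\dots,b-1\}$. For each $\sigma'$, do the same for the moves with
$g\subset\sigma'$, using lengths $p'b$. The message is a natural number $s$, and
one step is:
\begin{enumerate}
\item Find the move whose interval contains $s\bmod b$, say at offset $j$. Set
$s\leftarrow pb\lfloor s/b\rfloor+j$.
\item Replace $f$ by $g$, obtaining $\sigma'$.
\item Set $s\leftarrow b\lfloor s/(p'b)\rfloor+i+(s\bmod p'b)$, where $i$ is the
start of the interval of this move for $\sigma'$.
\end{enumerate}
Lines 1 and 3 are ANS decoding and coding. The step is undone by exchanging the
roles of $(f,p)$ and $(g,p')$. It multiplies a large $s$ by about $p/p'$, so
$\lg(p'/p)$ bits pass from $s$ to the lattice.

Call a step \emph{balanced} from a distribution $\pi$ to a distribution $\pi'$
if $\pi(\sigma)p=\pi'(\sigma')p'$ whenever a move takes $\sigma$ to $\sigma'$.

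\begin{sps}\label{obs}
Suppose that step $t$ is balanced from $\pi_{t-1}$ to $\pi_t$ for every $t$, and
$\pi_T=\mu$. Then $\sigma^t$ has distribution $\pi_t$, and
$I=\lg(1/\mu(\sigma^T))$ in every run. If $\mu$ is uniform and all the numbers
$S\pi_t(\sigma)$ are multiples of $b$, the procedure above is a bijection
\[
\{0,\dots,S-1\}\ \longrightarrow\ V(\Lambda)\times\{0,\dots,S/\#V(\Lambda)-1\}.
\]
\end{sps}

\begin{proof}
By \eqref{kraft}, step $t$ carries $\pi_{t-1}$ to a distribution bounded by
$\pi_t$, hence equal to it. The sum $I$ telescopes. Line 1 turns
$s<S\pi_{t-1}(\sigma)$ into $s<S\pi_{t-1}(\sigma)p=S\pi_t(\sigma')p'$, and line
3 turns this into $s<S\pi_t(\sigma')$. So each step is an injection between two
sets of $S$ pairs.
\end{proof}

\section{Reaching optimum}

\subsection{Method}

We match the mass of two distributions inside larger and larger boxes. This is
the maximal coupling of \cite{gol}. What matters here is that its forward and
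backward probabilities are both local.

\begin{lem}\label{step}
Let $\ell\ge1$, $B_0=\emptyset$ and $B_k=B(x,k\ell)$ for $k\ge1$. Let
$\pi=w\alpha$ and $\pi'=w\alpha'$ be distributions with supports $V(P_{t-1})$
and $V(P_t)$. Assume that $w$ is a product of nonnegative factors, each
depending on a set of diameter at most $\ell$, and that $\alpha,\alpha'\ge0$
depend only on $B_1$.

Then there is a step balanced from $\pi$ to $\pi'$ whose moves have ranks
$k=0,1,\dots$. A move of rank $k$ has shape $B_{k+1}$ and changes only nodes of
$B_k$. Under $\pi$, the probability of a rank greater than $k$ equals the total
variation distance between the restrictions of $\pi$ and $\pi'$ to
$\Lambda\setminus B_k$.
\end{lem}

\begin{proof}
Write $w=w_k\bar w_k$, where $w_k$ collects the factors that involve $B_k$. Then
$w_k$ depends only on $B_{k+1}$, and $\bar w_k$ does not depend on $B_k$.

Start with $\alpha_0=\alpha$ and $\alpha'_0=\alpha'$. Suppose that
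$\alpha_k,\alpha'_k$ are defined and depend only on $B_{k+1}$. Fix a pattern on
$B_{k+1}\setminus B_k$, and let $f,g$ range over its extensions to $B_{k+1}$.
With $0/0=0$, put
\[
a=\sum_f(w_k\alpha_k)(f),\quad a'=\sum_g(w_k\alpha'_k)(g),\quad
\Phi(f,g)=\frac{(w_k\alpha_k)(f)\,(w_k\alpha'_k)(g)}{\max(a,a')},
\]
\[
\alpha_{k+1}=\alpha_k\Big(1-\frac{a'}{\max(a,a')}\Big),\qquad
\alpha'_{k+1}=\alpha'_k\Big(1-\frac{a}{\max(a,a')}\Big).
\]
If $\Phi(f,g)>0$ and $f$ occurs in $V(P_{t-1})$, include a move of rank $k$ with
\[
p=\Phi(f,g)/(w_k\alpha)(f),\qquad p'=\Phi(f,g)/(w_k\alpha')(g).
\]
Both $\pi(\sigma)p$ and $\pi'(\sigma')p'$ equal $\bar w_k\Phi(f,g)$. So the
balance equation holds, and $\sigma'\in V(P_t)$. The applicable moves of rank
$k$ have total $p$ equal to $(\alpha_k-\alpha_{k+1})/\alpha$. The corresponding
total of $p'$ is at most $(\alpha'_k-\alpha'_{k+1})/\alpha'$, which gives the
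second part of \eqref{kraft}.

Now fix a valuation $\xi$ of $\Lambda\setminus B_k$. The masses of
$w\alpha_{k+1}$ and $w\alpha'_{k+1}$ on its extensions are $\bar w_k(a-a')_+$
and $\bar w_k(a'-a)_+$. Their difference is $\pi(\xi)-\pi'(\xi)$, because moves
of rank at most $k$ preserve $\xi$ and use equal masses on the two sides. So the
total mass of $w\alpha_{k+1}$ is $\sum_\xi(\pi(\xi)-\pi'(\xi))_+$, as claimed.
It vanishes once $B_k=\Lambda$, which gives the first part of \eqref{kraft}.
\end{proof}

If the moves are listed by rank, the intervals of all moves of rank at most $k$
are determined by $B_{k+1}$. So the encoder and the decoder can both read box
after box, and never read beyond the shape of the move they make.

\subsection{Algorithm I: Growing the domain}

We need a uniform, quantitative form of the vanishing of boundary influence,
which is assumption (*) in \cite{duda}. Take the uniform distribution on $V(P)$
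and a node $x\in P$. Consider the conditional probability of $\sigma_x=0$ given
the valuation outside $B(x,k)$. Let $\gamma(k)$ be the supremum of the
difference between two values of this probability, over all $N$, $P$ and $x$. By
averaging, $\gamma$ is nonincreasing.

\begin{tw}\label{exact}
Suppose that a model with a neutral symbol has $\sum_kk^{d-1}\gamma(k)<\infty$.
Then for every $N$ and every order of the nodes there is a rewriting algorithm
with loss $0$, whose cost is bounded by a constant depending only on the model.
In every run, step $t$ stores exactly $\lg(\#V(P_t)/\#V(P_{t-1}))$ bits.
\end{tw}

\begin{proof}
Let $P_t$ be the first $t$ nodes, $x$ the last of them, and $\pi_t$ the uniform
distribution on $V(P_t)$. Let $\ell\ge1$ bound the diameters of the forbidden
patterns. Apply Lemma \ref{step} with
\[
w=\one_{V(P_t)},\qquad \alpha=\frac{\one[\sigma_x=0]}{\#V(P_{t-1})},\qquad
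\alpha'=\frac1{\#V(P_t)}.
\]
Balance gives the number of bits stored, and Observation \ref{obs} gives loss
$0$. For a valuation $\xi$ outside $B_k$, where $k\ge1$, we have
\[
\frac{\pi_{t-1}(\xi)}{\pi_t(\xi)}=\frac{\pi_t(\sigma_x=0\mid\xi)}{\pi_t(\sigma_x=0)}.
\]
Since $0$ is neutral, $\pi_t(\sigma_x=0)\ge1/\#\mathcal A$. So the rank exceeds
$k$ with probability at most $\#\mathcal A\,\gamma(k)$, and
\[
\E|\omega_t|\le\#B_2+\#\mathcal A\sum_{k\ge1}\gamma(k)\,\#(B_{k+2}\setminus B_{k+1})=O(1).
\qedhere
\]
\end{proof}

\begin{center}\textbf{Remarks}\end{center}
\begin{enumerate}
\item HS satisfies the assumption, by Lemma \ref{infl}(i) below.
\item For HS the step is easy to describe. The new node stays $0$ with
probability $\#V(P_{t-1})/\#V(P_t)$, whatever surrounds it. Otherwise it becomes
$1$, and a box around it is redrawn to make room. This one ratio is the only
nonlocal number that the step needs.
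\end{enumerate}

\section{Hard-core model}

\subsection{The trade-off}

From now on $\mathcal A=\{0,1\}$, adjacent $1$s are forbidden, and $\mu(\sigma)$
is proportional to $\lambda^{\#\{x:\sigma_x=1\}}$ for a fixed $\lambda>0$.
\textbf{For the rest of the paper we assume}
\begin{equation}\label{perc}
\bl:=\frac\lambda{1+\lambda}<p_c(d),
\end{equation}
where $p_c(d)$ is the site percolation threshold of $\mathbb Z^d$. This covers
HS, where $d=2$ and $\lambda=1$, since $p_c(2)>0.55$ \cite{be}. We will use the
fact that, for a fixed parameter below $p_c(d)$, the probability of an open path
from a given node to distance $k$ decays exponentially in $k$ \cite{ab}.
Constants $c,C>0$ depend only on $d$ and $\lambda$, and may change from line to
line.

\begin{tw}\label{main}
Assume \eqref{perc}. Let $\eps,\delta\ge0$ with $\eps+\delta\le1/2$, and put
\[
m=\min\Big(N,\Big\lfloor\lg\frac1{\eps+\delta}\Big\rfloor\Big),\qquad
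\varphi(m)=\begin{cases}\lg(2m)&d=2,\\ m^{d-2}&d\ge3,\end{cases}
\]
with $m=N$ if $\eps=\delta=0$. Among rewriting algorithms with loss at most
$\eps$ and correction cost at most $\delta$, the least cost lies between
$c\varphi(m)$ and $C\varphi(m)$.
\end{tw}

The lower bound also holds on average when the algorithm is chosen at random
independently of the message, as in the random-order algorithm of \cite{duda}.
Indeed, with probability at least $1/2$ the sum of its loss and correction cost
is at most twice the mean.

\subsection{Influence of a node}

Given all other nodes, a node is $1$ with probability $\bl$ if its neighbors are
all $0$, and with probability $0$ otherwise. So, given an allowed pattern on any
set of other nodes, each value that keeps the pattern allowed has probability at
least
\[
c_0=\bl(1-\bl)^{2d}.
\]

Fix an order $<$ and a node $x$, and call the nodes $y<x$ \emph{earlier}. Let
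$q^*_x(a\mid\sigma)$ be the $\mu$-probability of the value $a$ at $x$, given the
values of $\sigma$ at the earlier nodes.

\begin{df}
A node $z$ is \emph{free} for $x$ if $z\ge x$ and no earlier neighbor of $z$ has
value $1$. An earlier node $y$ is \emph{$L$-pivotal} for $x$ if no earlier
neighbor of $y$ has value $1$ and, after $y$ is set to $0$, some path of length
at most $L$ from $x$ to $y$ has all its nodes except $y$ free.
\end{df}

Being pivotal does not depend on the value of $y$, and both values are allowed.

\begin{lem}\label{infl}
(i) If $\sigma$ and $\tau$ agree at the earlier nodes of $B(x,k)$, then
$|q^*_x(a\mid\sigma)-q^*_x(a\mid\tau)|\le Ce^{-ck}$.

(ii) Changing an $L$-pivotal node changes $q^*_x(a\mid\sigma)$ by at least
$c_0^L$.
\end{lem}

\begin{proof}
We use the disagreement argument of \cite{bs}. Extend the two valuations of the
earlier nodes independently according to $\mu$. Let $U$ be the component of $x$
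in the set where the two copies differ, with $U=\emptyset$ if they agree at $x$.
On the event that $U$ contains no earlier node, exchanging the copies on $U$ is
a weight-preserving involution that exchanges their values at $x$. So this event
contributes nothing to the difference.

A path in $U$ is \emph{alternating}: one copy is $1$ at its even nodes and the
other is $1$ at its odd nodes. On the nodes $\ge x$, the copies are dominated by
independent Bernoulli($\bl$) fields. So an alternating path is an open path in
one of two subcritical percolations. This gives (i).

In (ii), $U$ can contain no earlier node other than $y$. If $y\in U$, the sign
of the difference at $x$ is fixed by the parity of $x-y$. So the change has
absolute value $\Pp(y\in U)$. Take the path from the definition. Require $1$ at
its nodes of the parity of $y$ in the copy where $y$ is $1$, and at its other
nodes in the other copy. These are at most $L$ requirements, each of conditional
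probability at least $c_0$. Together they force $y\in U$.
\end{proof}

\section{Algorithm II: Dissection with rare corrections}

Here we prove the upper bound of Theorem \ref{main}. Let $r$ be the least power
of two with $r\ge C_1m$, where $C_1\ge2$ is a sufficiently large constant.

\subsection{Writing once}

The \emph{level} of a node is the largest $j\le\lg r$ such that $2^j$ divides
one of its coordinates. Write the nodes by decreasing level. At $x$ use the rule
$q_x$ obtained from $q^*_x$ by treating all earlier nodes outside $B(x,r)$ as
$0$. The output distribution $\nu$ has support $V(\Lambda)$.

A node $x$ of level $j<\lg r$ lies inside a cube of side $2^{j+1}$ whose faces
are earlier or outside $\Lambda$. By the Markov property, $q^*_x$ depends only
on this closed cube, so $q_x=q^*_x$. Thus a node of any level $j$ reads only
nodes of level at least $j$ within distance $2^{j+1}$. There are
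$O(2^{j(d-1)})$ of these. At most $dn2^{-j}$ nodes have level $j$, so the cost
is
\[
O\Big(\sum_{j\le\lg r}2^{j(d-2)}\Big)=O(\varphi(m)).
\]

If $r>N$, no node has level $\lg r$, so $\nu=\mu$ and we are done. Otherwise
$m<N$, and hence $\max(\eps,\delta)>2^{-m-2}$. By Lemma \ref{infl}(i), each
factor of
\[
F(\sigma):=\frac{\nu(\sigma)}{\mu(\sigma)}
=\prod_x\frac{q_x(\sigma_x\mid\sigma)}{q^*_x(\sigma_x\mid\sigma)}
\]
is $1+O(e^{-cr})$. So the loss is at most $Ce^{-cr}\le2^{-m-2}$, which settles
the case $\eps\ge\delta$. It remains to remove this loss at correction cost
$2^{-m-2}$ and additional cost $O(1)$.

\subsection{Removing the loss}

Change one node $y$, keeping the valuation allowed. This multiplies $\mu$ by
$\lambda^{\pm1}$ and affects $q_x$ only for $|x-y|\le r$. So it multiplies $F$
by a number that depends only on $B(y,2r)$. The factors of $F$ with $|x-y|\le r$
are $1+O(e^{-cr})$ before and after the change. Each other factor is multiplied
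by $1+O(e^{-c|x-y|})$, by Lemma \ref{infl}(i). So the multiplier lies in
$[1-\zeta,1+\zeta]$, where $\zeta=e^{-cr}$ with a smaller $c$.

Build $\sigma$ from the zero valuation one node at a time, in a fixed order, and
write the multiplier at $y$ as $(1-\zeta)(1+\psi_y(\sigma))$. Then
\[
\nu\ \propto\ \mu\prod_{y\in\Lambda}(1+\psi_y),\qquad0\le\psi_y\le3\zeta,
\]
and $\psi_y$ depends only on $B(y,2r)$. For $J\subset\Lambda$ let
$\pi_J\propto\mu\prod_{y\in J}(1+\psi_y)$.

Cut $\Lambda$ by a grid into $O(n/r^d)$ blocks of side at most $r$. Pass from
$\pi_\Lambda=\nu$ to $\pi_\emptyset=\mu$ by removing one block $Q$ from $J$ at a
time. With $J'=J\setminus Q$, apply Lemma \ref{step} with $x\in Q$, $\ell=4r$
and
\[
w=\mu\prod_{y\in J'}(1+\psi_y),\qquad
\alpha\propto\prod_{y\in Q}(1+\psi_y),\qquad\alpha'\text{ constant}.
\]
The write-once steps are balanced between the successive marginals of $\nu$. So
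the whole algorithm has loss $0$ by Observation \ref{obs}.

\begin{lem}\label{tail}
In each of these steps, the rank is positive with probability $O(r^d\zeta)$. For
$k\ge2$ it exceeds $k$ with probability at most $2^{-k}$.
\end{lem}

\begin{proof}
The first claim holds because $\pi_J/\pi_{J'}=1+O(r^d\zeta)$.

For the second, take independent copies from $\pi_J$ and $\pi_{J'}$. In each
copy, mark each $y\in J'$ independently with probability $\psi_y/(1+\psi_y)$.
The first copy with its marks has weight
$\mu\alpha\prod_{y\text{ marked}}\psi_y$, and the second has the same weight
with $\alpha'$. Form the union of $B_1$, the nodes where the copies differ, and
the boxes $B(y,2r)$ of the nodes marked in either copy. Let $U$ be its component
containing $B_1$.

Exchange the copies, with their marks, outside $U$. The copies agree on the
outer boundary of $U$, each marked box lies wholly inside or outside $U$, and
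$\alpha,\alpha'$ depend only on $U$. So this is a weight-preserving involution,
and it preserves $U$. Hence the total variation distance outside $B_k$ is at
most $\Pp(U\not\subset B_k)$.

Call a block \emph{bad} if it is within distance $3r$ of a marked node, or if
one of its nodes starts an alternating path reaching distance $r$. If
$U\not\subset B_k$, then $U\setminus B_1$ contains a path that starts next to
$B_1$ and spans a distance at least $4(k-1)r\ge2kr$. Follow it from any of its
nodes until distance $r$ is reached. This piece meets a marked box or is
alternating, so every block that the path visits is bad. We obtain a chain of
$2k$ distinct adjacent bad blocks, and there are at most $C(2d)^{2k}$ possible
chains.

In each copy, the probability of $1$ at a node, given all other nodes, is at
most $\bl+O(r^d\zeta)$. For large $C_1$ this is below a fixed number less than
$p_c(d)$. So values and marks are dominated by independent fields, under which a
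block is bad with probability at most $Cr^d(\zeta+e^{-cr})$. Being bad is an
increasing event that depends only on nodes within distance $3r$ of the block.
In every chain, a fixed fraction of the blocks are therefore independent under
the dominating fields. For large $C_1$ the union bound gives $2^{-k}$.
\end{proof}

Moves of rank $0$ are plain and have size $O(r^d)$, so they add $O(1)$ to the
cost per node. By Lemma \ref{tail}, the other moves add at most
\[
\frac C{r^d}\sum_{k\ge1}(kr)^d\min(r^d\zeta,2^{-k})\le C\sqrt{r^d\zeta}\le2^{-m-2}.
\]
This proves the upper bound.

\section{Lower bound}

Fix an algorithm as in Theorem \ref{main}, and put $\eta=2^{-m}\ge\eps+\delta$.
Its cost is at least $T/n\ge1$, so we may assume that $m$ is large. We may also
assume that the cost is at most $m^d$, and then $T\le m^dn$. Order the nodes by
their entry into the sets $P_t$.

We will show that a good algorithm reads almost all pivotal nodes, and that
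every order has many of them. Both statements must be proved for the
distribution that the algorithm itself produces. Under that distribution,
distant nodes might carry copies of a pivotal node, so we first rule this out.

\subsection{Consequences of small loss}

Let $\mu_t$ be the marginal of $\mu$ on $P_t$, regarded as a distribution on
$V(P_t)$. Put
\[
Z_t=\frac{\mu_t(\sigma^t)\,p'_t}{\mu_{t-1}(\sigma^{t-1})\,p_t},\qquad
e_t=\E\big[(\sqrt{Z_t}-1)^2;\ \omega_t\text{ is plain}\big].
\]
Let $\Gamma$ be the list of the corrections in the run, with their times. Let
$\nu_\Gamma$ be the distribution of $\sigma^T$ given $\Gamma$.

\begin{lem}\label{account}
We have $\sum_te_t\le\eta^{1/2}n$ and $\E D(\nu_\Gamma\|\mu)\le\eta^{1/2}n$.
\end{lem}

\begin{proof}
Give a move the weight $v=1$ if it is plain, and $v=\eta c_0^{2|\omega|}$ if it
is a correction. Since $\prod_tZ_t=\mu(\sigma^T)2^I$, the bounds on the loss and
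the correction cost give
\[
A:=\sum_t\E\ln\frac1{Z_tv_t}\le Cm\eta n.
\]

By the definition of $c_0$, every move at step $t$ satisfies
$\mu_t(\sigma^t)/\mu_{t-1}(\sigma^{t-1})\le c_0^{-|\omega|}$ and
$\mu_t(g)\ge c_0^{|\omega|}$. Averaging \eqref{kraft} over $\mu_t$ therefore
gives
\begin{equation}\label{code}
\sum_\omega p'c_0^{|\omega|}\le1.
\end{equation}
A move occurs with probability at most $p$, so corrections contribute at most
$\eta$ to $\E[Z_tv_t]$. Given $\sigma^{t-1}$, plain moves lead to its extensions
$\sigma'$. By \eqref{kraft} they contribute at most
$\sum_{\sigma'}\mu_t(\sigma')/\mu_{t-1}(\sigma^{t-1})=1$. Now
$(\sqrt z-1)^2\le z-1-\ln z$ gives $\sum_te_t\le\eta T+A$.

Next, give each run the weight $W=\mu(\sigma^T)\prod_tp'_tv_t$, so that
$A=\sum_{\text{runs}}\Pp\ln(\Pp/W)$. The pair $(\sigma^T,\Gamma)$ determines all
the $\sigma^t$, by going backwards. Summing over the plain moves with
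\eqref{kraft}, the runs with a given pair have total weight at most
$\mu(\sigma^T)\kappa(\Gamma)$, where $\kappa(\Gamma)$ is the product of $p'v$
over the corrections. By \eqref{code}, $\sum_\Gamma\kappa(\Gamma)\le(1+\eta)^T$.
Two applications of the log-sum inequality give
\[
A\ge\sum_{\sigma,\Gamma}\Pp(\sigma,\Gamma)
\ln\frac{\Pp(\sigma,\Gamma)}{\mu(\sigma)\kappa(\Gamma)}
\ge\E D(\nu_\Gamma\|\mu)-\eta T.
\]
Finally, $A+\eta T\le\eta^{1/2}n$ for large $m$.
\end{proof}

\subsection{Approximate local optimality}

The point local optimality condition of \cite{duda} says, for HS, that a node
surrounded by zeros is a fair bit given everything else. We need a stable
version. The next lemma adapts the unpredictability bound of \cite{mw} to $\mu$,
using a random order as in \cite{st}.

A \emph{test of size $M$} is a function
$G(\sigma)=\sum_jb_j\one[f_j\subset\sigma]$, where $b_j\ge0$ and each pattern
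$f_j$ has at most $M$ nodes. It \emph{avoids} $y$ if no $f_j$ involves $y$. Fix
$M=(4m)^d$, and put
\[
\chi_y=\sigma_y-\bl\,\one[\text{all neighbors of }y\text{ are }0].
\]
For a distribution $\nu$ on $V(\Lambda)$, let $a_y(\nu)$ be the supremum of
$|\E_\nu[G\chi_y]|$ over the tests of size $2M$ that avoid $y$ and satisfy
$G\le1$ almost surely.

\begin{lem}\label{predict}
$\sum_ya_y(\nu)^2\le(2M+1)^2D(\nu\|\mu)$.
\end{lem}

\begin{proof}
List the odd nodes first, and then the even nodes in a uniformly random order
$\prec$. Let $y$ be even and let $G$ be such a test. A pattern $f_j$ with $k_j$
even nodes precedes $y$ with probability $1/(k_j+1)$. Keep only the terms of $G$
that precede $y$, multiplied by $(k_j+1)/(2M+1)$. The result $G^\prec$ lies in
$[0,1]$ almost surely and depends only on the nodes before $y$. Its average over
$\prec$ is $G/(2M+1)$.

Let $D^\prec_y$ be the term of $y$ in the chain rule for $D(\nu\|\mu)$. All
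neighbors of $y$ precede it, so $\chi_y$ is $\sigma_y$ minus its conditional
mean under $\mu$. Pinsker's inequality gives
$(\E_\nu[G^\prec\chi_y])^2\le D^\prec_y/2$. Hence
$a_y^2\le(2M+1)^2\E_\prec D^\prec_y/2$. Sum over even $y$, and repeat with the
parities exchanged.
\end{proof}

Put
\[
\beta_x=\sum_{y\in B(x,m)}\Big(\E a_y(\nu_\Gamma)+\Pp(\text{some correction changes }y)\Big).
\]
Lemmas \ref{account} and \ref{predict} and the Cauchy--Schwarz inequality give
\begin{equation}\label{beta}
\sum_x\beta_x\le(2m+1)^d\big((2M+1)\eta^{1/4}+\eta\big)n\le\eta^{1/5}n.
\end{equation}
From now on, whenever a node $x$ is fixed, $t$ is the step that adds $x$ and
$\rho=\sigma^{t-1}$ is the valuation just before it.

\begin{lem}\label{energy}
Let $y<x$ and $|x-y|<m$. Let $G$ be a test of size $M$ that avoids $y$, with
$G\le1$ on $V(P_{t-1})$. Then
\[
\E G(\rho)\le C\,\E[G(\rho);\rho_y=b]+C\beta_x
\]
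for $b=0$. The same holds for $b=1$ if $G(\rho)=0$ whenever a neighbor of $y$
has value $1$ in $\rho$.
\end{lem}

\begin{proof}
Condition on $\Gamma$ and write $\sigma=\sigma^T$. A coordinate $\rho_z$ is a
known constant if $z\ge x$, or if a correction changes $z$ at step $t$ or later.
Otherwise $\rho_z=\sigma_z$. So $G(\rho)=\tilde G(\sigma)$ for a test $\tilde G$
that avoids $y$ and all nodes $\ge x$.

Any test $H$ of size $2M$ that avoids $z$ and is at most $1$ almost surely
satisfies
\begin{equation}\label{zero}
\E[H;\sigma_z=0]\ge(1-\bl)\E H-a_z(\nu_\Gamma).
\end{equation}
For $b=0$, apply this to $\tilde G$ and $y$.

For $b=1$, apply it successively to the neighbors $z\ge x$ of $y$, each time
multiplying the test by $\one[\sigma_z=0]$. This gives a test $H\le\tilde G$
with $\E H\ge(1-\bl)^{2d}\E\tilde G-\sum_za_z(\nu_\Gamma)$. If $\Gamma$ changes
no neighbor of $y$, then $H$ vanishes unless all these neighbors are $0$ in
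$\sigma$. In that case $\E[H;\sigma_y=1]\ge\bl\,\E H-a_y(\nu_\Gamma)$.

Now average over $\Gamma$. The lists that change $y$ or one of its neighbors
have probability at most $\beta_x$, and for all the others $\rho_y=\sigma_y$.
\end{proof}

\subsection{Pivotal nodes have to be read}

Put $L=\lfloor c_1m\rfloor$ and $\theta=c_0^L$. Choose the constant $c_1\le1/4$
so small that, for large $m$, we have $\theta\ge\eta^{1/8}$ and the bound of
Lemma \ref{infl}(i) for $k=m$ is at most $\theta/4$. ``Pivotal'' now means
$L$-pivotal for $x$ in $\rho$. At most $m^d$ nodes can be pivotal for a given
$x$.

Let $E_{x,y}$ be the event that $y$ is pivotal and that $\omega_t$ is a plain
move of size at most $m^d$ whose shape does not contain $y$.

\begin{lem}\label{read}
$\sum_{x,y}\Pp(E_{x,y})\le n$.
\end{lem}

\begin{proof}
Fix $x$ and $y$. Let $\omega$ range over the moves just described, and let $a$
be the value that $\omega$ leaves at $x$. Let $u$ range over the allowed
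patterns on the earlier nodes of $B(x,m)\setminus\{y\}$ that make $y$ pivotal.
Extend $u$ by the value $b$ at $y$ and by zeros elsewhere, and call the result
$u^b$. By Lemma \ref{infl}(ii) we can choose $b=b(\omega,u)$ with
\[
|q^*_x(a\mid u^b)-p/p'|\ge\theta/2.
\]
For $b=0,1$ define
\[
G_b(\rho)=\sum_{(\omega,u):\,b(\omega,u)=b}p\,\one[f\subset\rho,\ u\subset\rho].
\]
These tests satisfy all the assumptions of Lemma \ref{energy}, and
$\Pp(E_{x,y})=\E G_0+\E G_1$.

By Lemma \ref{infl}(i), $\E[G_b;\rho_y=b]$ is the probability of an event on
which the move is plain and $|q^*_x(a\mid\rho)-p/p'|\ge\theta/4$. For a plain
move, $Z_t=q^*_x(a\mid\rho)p'/p$. So on this event $|1-1/Z_t|\ge\theta/4$, and
hence $|\sqrt{Z_t}-1|\ge\theta/16$. Lemma \ref{energy} now gives
\[
\Pp(E_{x,y})\le C\theta^{-2}e_t+C\beta_x.
\]
By Lemma \ref{account} and \eqref{beta}, the sum over $x$ and $y$ is at most
$Cm^d(\eta^{1/4}+\eta^{1/5})n\le n$.
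\end{proof}

\subsection{Every order has many pivotal nodes}

The next lemma is a version of the elimination bounds of \cite{hmr,lrt} in which
only short paths count. For a linear order $\prec$ on $\Lambda$, say that $z$
\emph{sees} $w$ if $w\prec z$ and they are joined by a path of length at most
$L-2$ whose inner nodes all come after $z$.

\begin{lem}\label{see}
For every linear order, there are at least $cn\varphi(m)$ pairs $(z,w)$ such
that $z$ sees $w$.
\end{lem}

\begin{proof}
Take a cube of $s^d$ nodes, where $s_0\le s\le(L-2)/(4d)$ and $s_0$ is a large
constant. Add its nodes to a set $S$ in the given order. Stop when, in some
direction, $S$ first meets at least a fraction $1/(4d)$ of the $s^{d-1}$
axis-parallel lines of the cube. Call this direction the first. In every
direction, $S$ then meets at most a fraction $1/(2d)$ of the lines.

Let $[a,b]$ be the path from $a$ to $b$ that adjusts the coordinates $1,\dots,d$
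in turn. For independent uniform $a,b$, its $i$-th segment lies on a uniform
line of direction $i$. So the path avoids $S$ with probability at least $1/2$.
Fix a node $o$ such that $[o,b]$ avoids $S$ for at least half of all $b$, and
call these $b$ good.

On each line of the first direction that meets $S$, choose one node $a\in S$.
For each chosen $a$ and good $b$, take the last node of $S$ on $[a,b]$. It is
joined to $o$ by a walk of length at most $2ds$ whose other nodes avoid $S$.

A given node lies on the $i$-th segment of $[a,b]$ only if it shares its first
$i-1$ coordinates with $b$ and its last $d-i$ coordinates with $a$. This happens
for at most $s^{d-i+1}s^{i-1}=s^d$ of our pairs $(a,b)$. There are at least
$s^{2d-1}/(8d)$ pairs, so we obtain at least $s^{d-1}/(8d^2)$ distinct nodes.
Going through $o$, each of them sees all those among them that precede it.

So the cube has at least $cs^{d-1}$ nodes that each see at least $cs^{d-1}$
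nodes. Since $s\le N$, the set $\Lambda$ contains at least $n/(2s)^d$ disjoint
such cubes. Hence at least $cn/s$ nodes see at least $cs^{d-1}$ nodes. Let $s$
run through the powers of two in its range. The thresholds $cs^{d-1}$ at least
double each time, so the number of pairs is at least
$cn\sum_ss^{d-2}\ge cn\varphi(m)$.
\end{proof}

Written $1$s can block the paths given by this lemma. We therefore apply it to
the order in which nodes become determined, rather than the order in which they
are written.

\begin{lem}\label{many}
$\sum_{x,y}\Pp(y\text{ is pivotal for }x)\ge cn\varphi(m)-Cn$.
\end{lem}

\begin{proof}
Let $A_{x,w}$ be the property that $w$ is not free for $x$, but some path of
length at most $L-1$ from $x$ to $w$ has all its other nodes free.

First consider the final valuation $\sigma^T$. Let $\tau(z)$ be the first node,
in the order $<$, among $z$ and its neighbors of value $1$. Then $z$ is free for
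$x$ exactly when $\tau(z)\ge x$. Also $\tau(\tau(z))=\tau(z)$, since a $1$ has
no neighboring $1$. Order the nodes by increasing $\tau$, breaking ties
arbitrarily.

Suppose that $z$ sees $w$ in this order, and put $x=\tau(z)$. Then $x$, $z$ and
the inner nodes of the path are free for $x$, and $\tau(w)\le x$. So $A_{x,w}$
holds unless $\tau(w)=x$, which excludes at most $2d+1$ nodes $w$ for each $z$.
Each $x$ arises from at most $2d+1$ nodes $z$. By Lemma \ref{see}, $A_{x,w}$
holds in $\sigma^T$ for at least $cn\varphi(m)-n$ pairs. Replacing $\sigma^T$ by
$\rho$ changes the probability of $A_{x,w}$ by at most $\beta_x$.

Now fix a pair for which $A_{x,w}$ is possible. Let $y=w$ if $w<x$, and
otherwise let $y$ be a fixed neighbor of $w$ with $y<x$. Let $Y$ be the set of
earlier nodes of $B(w,2)$. Let $G(\rho)$ indicate that, after $Y$ is set to $0$,
some path of length at most $L-1$ from $x$ to $w$ has all its nodes except $w$
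free. This is a test of size $M$ that avoids every node of $Y$, and it equals
$1$ on $A_{x,w}$. Applying Lemma \ref{energy} with $b=0$ once for each node of
$Y$ gives
\[
\E[G(\rho);\ \rho=0\text{ on }Y]\ge c\,\Pp(A_{x,w}\text{ holds in }\rho)-C\beta_x.
\]
If $G(\rho)=1$ and $\rho=0$ on $Y$, then $y$ is pivotal. For a given $x$, each
$y$ is used by at most $2d+1$ nodes $w$. Sum over the pairs. The errors total at
most $Cm^d\eta^{1/5}n\le n$ by \eqref{beta}.
\end{proof}

We can now finish. Suppose that the move adding $x$ is plain. Then the number of
pivotal nodes is at most $|\omega_t|+\sum_y\one[E_{x,y}]$, whether or not
$|\omega_t|\le m^d$. If the move is a correction, this number is at most $m^d$,
and the expected number of corrections is at most $\eta n$. Lemmas \ref{read}
and \ref{many} give
\[
\frac1n\sum_t\E|\omega_t|\ \ge\ c\varphi(m)-C-1-m^d\eta\ \ge\ \frac c2\varphi(m)
\]
for large $m$. This completes the proof of Theorem \ref{main}. \qed

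\section{Conclusions}

\begin{itemize}
\item For finite-range models with a neutral symbol and
$\sum_kk^{d-1}\gamma(k)<\infty$, rewriting attains the capacity of every finite
cube exactly, with a bounded mean number of look-ups per node.
\item Without rewriting this is impossible for HS, for any orders fixed in
advance. On large squares the best loss is doubly exponentially small in the
mean number of look-ups.
\item For hard-core models satisfying \eqref{perc}, the least cost depends on
the loss and the correction cost only through their sum, up to constant factors.
\item We have not treated orders that depend on the message, algorithms with a
separate working memory, or the time needed to compute the tables.
\end{itemize}

\end{document}
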